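\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Minimax Optimality of Small-Bag Voting\\under Markov Field Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
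On independent data, a vote over bootstrap samples is an optimal learner: it removes a logarithmic factor that a single empirical risk minimizer can suffer. We prove that this remains true when the training set is one draw from a weakly dependent random field on an unknown graph. Dependence is measured by the total influence $\kappa$ of one site on all sites. For VC dimension $d$, best-in-class risk $L^\star$ and confidence $1-\delta$, we show that the minimax excess risk is
\[
 \Theta\bigl(\sqrt{L^\star\Delta}+\Delta\bigr),\qquad \Delta=\min\{1,\ \kappa\,(d+\log(1/\delta))/n\}.
\]
Uniform bagging with bags of size a small multiple of $n/\kappa$ attains this rate without any knowledge of the graph. In the realizable case a plain majority of $O(\log(1/\delta))$ classifiers suffices; with label noise the voting threshold is randomized. The order of the bag size is necessary. The customary bags of size $n$ can lose a factor $\min\{e^{\kappa},\log(n/(\kappa d))\}$, however many are drawn. The upper bound follows from a generalization inequality that holds for every base learner whose outputs obey a worst-case Rademacher bound, so it also covers bagged margin classifiers. Its proof shows that few observations influence a bagged predictor in the supremum norm, and that this form of stability implies generalization under dependence.
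\end{abstract}

\section{Introduction}
\label{sec:intro}

Bagging trains base classifiers on bootstrap samples and lets them vote \cite{breiman}. For independent data its benefit is understood precisely. A consistent classifier from a class of VC dimension $d$ can have risk of order $(d/n)\log(n/d)$. A bagged vote of such classifiers has risk $O(d/n)$, which no learner can improve \cite{ehkv,hanneke,larsen}.

Many training sets are collected on a spatial grid, on a social network, or from overlapping windows of one signal. Such a data set is a single realization of a random field. Its observations need not have a natural order, and the graph of their interactions is often unknown. One then cannot cut the data into nearly independent blocks.

Shihab, Akter and Sharma \cite{shihab} raised two questions about ensembles on dependent data: what risk is achievable, and whether uniform resampling achieves it. They study reversible Markov chains, argue that uniform bagging is suboptimal on an autoregressive example, and propose to partition temporal and spatial data along a dependency graph. For random fields, the closest learning guarantees are those of Dagan, Daskalakis, Dikkala and Jayanti \cite{dagan}. These are of order $\sqrt{d/n}$ at best, and do not improve when the labels are nearly noiseless. To our knowledge, neither the minimax rate in that regime nor the optimality of any ensemble was known.

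The obstacle is easy to describe. To reach the optimal rate, a bag must be about as large as the effective sample size. Conditioning on such a bag can move a constant fraction of the probability mass of a further observation. Leave-one-out and hold-out arguments control the error under this conditional law. The error region we need to measure has vanishing mass, and it could lie entirely in the part that the conditioning removed.

\paragraph{Contributions.} We answer both questions for fields of total influence at most $\kappa$ (Assumption~\ref{asm:influence}). This class includes high-temperature Markov random fields on arbitrary graphs and state spaces.

\begin{enumerate}
\item \textbf{Minimax lower bound (Theorem~\ref{thm:lower}).} Every learner has excess risk $\Omega(\sqrt{L^\star\Delta}+\Delta)$ on some such field. This is a routine reduction to the independent case, and it fixes the target.

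\item \textbf{Suboptimality of full-size bags (Theorem~\ref{thm:bags}).} A majority vote over uniform bags of size $k$ can be optimal for all consistent base learners only if $k$ is of order $n/\kappa$. The penalty for larger bags is exponential in $k\kappa/n$ until it reaches a full logarithm.

\item \textbf{Small bags attain the minimax rate (Theorems~\ref{thm:main} and~\ref{thm:rates}).} This is the main result. With $k$ a small multiple of $n/\kappa$, uniform bagging matches the lower bound up to a universal constant, simultaneously in $n$, $\kappa$, $d$, $\delta$ and $L^\star$. The algorithm uses no information about the dependence other than an upper bound on $\kappa$.
\end{enumerate}

Section~\ref{sec:setting} gives the model and Section~\ref{sec:main} treats the three results in this order. The upper bound rests on two lemmas, proved in Appendices~\ref{app:stability} and~\ref{app:transfer}. The second is the step that overcomes the obstacle above.

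\section{Related Work}
\label{sec:related}

\paragraph{Learning from dependent samples.} For mixing sequences, generalization bounds usually come from blocking \cite{yu,mohri}; voting classifiers are treated in \cite{shihab,habib}. Zhang et al.\ \cite{zhang} consider dependency graphs in which non-adjacent sets of variables are independent. Dagan et al.\ \cite{dagan} prove that VC classes can be learned to excess risk $\epsilon$ from $\widetilde O(d/\epsilon^2)$ observations under Dobrushin's condition, and they prove uniform convergence under a stronger condition. A bound valid for every consistent hypothesis cannot give our rates, since it carries a logarithm even for independent data \cite{auer}.

\paragraph{Optimal ensembles for independent data.} Hanneke \cite{hanneke} gave the first optimal realizable learner. Larsen \cite{larsen} proved that bagging is optimal, and a majority of three independently trained classifiers is optimal too \cite{ahlz,rawal}. For noisy labels, the optimal dependence on $L^\star$ was obtained by Mathiasen, Qian and Zhivotovskiy \cite{mqz}, following \cite{hlz}. Thus the rates in Theorem~\ref{thm:rates} are known for independent data. Leave-one-out analyses of bagged votes appear in \cite{montasser,shaeiri}. Optimality of votes is fragile: adding correctly labeled points adaptively can restore the logarithm \cite{lps}.

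\paragraph{Stability and influence.} Soloff, Barber and Willett \cite{sbw,sbw2} showed that bagging stabilizes any bounded algorithm at a fixed test point, and studied outputs in more general spaces. Lemma~\ref{lem:stability} is a result of this kind in the supremum norm. Our dependence condition is a version, for general state spaces, of the $\ell_\infty$-independence of Kaufman, Kyng and Sold\`a \cite{kks}, which comes from the influence matrices of \cite{alo}. The symmetry argument in Lemma~\ref{lem:kernels} appears for binary variables in \cite{kks}. We obtain tail bounds by conditioning on the failure event, an idea familiar from Marton \cite{marton}. We then select a sample size by the entropy chain rule, as in correlation rounding \cite{rt}; this plays the role of the averaging over prefixes in \cite{acsz}.

\section{Problem Setting}
\label{sec:setting}

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mu f=\int f\,d\mu$, and we assume that all suprema and learning rules below are measurable.

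\subsection{Data Model and Ensembles}

Let $Z=(Z_1,\dots,Z_n)$ be a random vector whose coordinates lie in a standard Borel space $\cZ$. At site $i$ the learner sees an example $(X_i,Y_i)\in\cX\times\{-1,+1\}$ that is a measurable function of $Z_i$. The field may therefore have hidden components. The test distribution is the average marginal $\pi=\frac1n\sum_i\Law(X_i,Y_i)$. The risk of a classifier is $R(H)=\pi\{(x,y):H(x)\ne y\}$, and for a randomized classifier it is averaged over the randomization. For a class $\cH$, put $L^\star=\inf_{h\in\cH}R(h)$.

A \emph{bag} consists of $k$ examples drawn from the data uniformly with replacement. A base learner, possibly randomized, maps a bag to an element of $\cH$. Running it on $m$ bags drawn independently gives $h_1,\dots,h_m$. The voting margin is $\rho(x)=\frac1m\sum_jh_j(x)$ and the majority vote is $H=\sign(\rho)$. Ties may be broken in any way.

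\subsection{Regularity Assumptions}

\begin{assumption}[Bounded total influence]
\label{asm:influence}
There is $\kappa\ge1$ such that for every $A\subset[n]$ and $i\notin A$, almost surely
\[
 \sum_{j=1}^n d_{\mathrm{TV}}\bigl(\Law(Z_j\mid Z_A,Z_i),\ \Law(Z_j\mid Z_A)\bigr)\le\kappa .
\]
\end{assumption}

Independent data satisfy this with $\kappa=1$. Other examples are as follows.

\begin{itemize}
\item \emph{Markov random fields.} Let $M_{ji}$ be the largest change, in total variation, of the law of $Z_j$ given all other sites when only $Z_i$ is altered. Suppose $\max_i\sum_jM_{ji}\le\alpha<1$. Dobrushin's comparison theorem \cite[Chapter~8]{georgii} bounds the $j$th term above by $\sum_{t\ge0}(M^t)_{ji}$, so one can take $\kappa=1/(1-\alpha)$. This covers the high-temperature pairwise fields of \cite{dagan}. The hard-core model has bounded total influence at any fixed relative distance below its uniqueness threshold \cite{clv}.
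\item \emph{Overlapping windows and clusters.} Let $Z_i=(\xi_a)_{a\in A_i}$, where the $\xi_a$ are independent. Revealing $Z_i$ affects only sites $j$ with $A_j\cap A_i\ne\emptyset$. One can take $\kappa$ to be the largest number of such sites.
\item \emph{Hidden Markov chains.} Suppose $Z$ is a chain whose transition densities lie in $[a,b]$ with $a>0$. Given any set of sites, its forward and backward kernels contract total variation by the factor $1-a/b$. One can take $\kappa=2b/a$.
\end{itemize}

\begin{assumption}[Complexity of the base class]
\label{asm:class}
Each $h\in\cH$ has a loss $\ell_h:\cX\times\{-1,+1\}\to[0,1]$ with $\ell_h(x,y)\ge\one\{h(x)\ne y\}$. There is $D\ge1$ such that for every $j$ and all examples $z_1,\dots,z_j$,
\[
 \E\sup_{h\in\cH}\sum_{i=1}^j\sigma_i\ell_h(z_i)\le\sqrt{Dj},
\]
where the $\sigma_i$ are independent uniform signs.
\end{assumption}

For the zero-one loss on a class of VC dimension $d\ge1$, one can take $D=Cd$. For the ramp loss at margin $\Gamma\le1$, one can take $D=\Gamma^{-2}$ for linear scores with weights and inputs in the unit ball of a Hilbert space, and $D=Cd\,\Gamma^{-2}$ for convex combinations of a class of VC dimension $d$. These are standard Rademacher bounds \cite[Sections~3 and~4]{bbl}.

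\subsection{The Bootstrap Sequence}
\label{sec:bootstrap}

The analysis uses a sequence of draws $U_t=(I_t,Z_{I_t})\in\cU=[n]\times\cZ$, where $I_1,I_2,\dots$ are uniform on $[n]$ and independent of each other and of $Z$. The draws are i.i.d.\ given $Z$, hence exchangeable. We regard functions of an example as functions on $\cU$, and also write $\pi$ for the law of $U_1$.

For a finite set $B$ of draw indices, let $p_B$ be the conditional law of a further draw given $U_B=(U_t)_{t\in B}$. Thus $p_\emptyset=\pi$. If $A$ is the set of sites drawn in $B$, then $p_B=\frac1n\sum_j\delta_j\otimes\Law(Z_j\mid Z_A)$. For a measure $\mu$ and a kernel $K$ on $\cU$, write $\mu K=\int\mu(du)K(u,\cdot)$. Set
\[
 \eps=2\kappa/n .
\]

\begin{lemma}[Update kernels]
\label{lem:kernels}
Under Assumption~\ref{asm:influence}, for each $B$ there is a signed kernel $T_B$, determined by $U_B$, whose variation $K_B(u,\cdot)=|T_B(u,\cdot)|$ has mass at most $1$ for every $u$, and such that almost surely
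\[
 p_{B\cup\{v\}}=p_B+\eps\,\delta_{U_v}T_B\quad(v\notin B),\qquad p_BT_B=0,\qquad p_BK_B\le p_B .
\]
\end{lemma}

\begin{proof}
Let $\eps T_B(u,\cdot)$ be the change in $p_B$ caused by one more draw equal to $u$. By Assumption~\ref{asm:influence} its variation has mass at most $2\kappa/n$ for $p_B$-almost every $u$. Set it to zero for all other $u$. This gives the first identity, and the second is the tower property.

The signed measure $\eps\,p_B(du)T_B(u,du')$ is the conditional law of two further draws minus $p_B\otimes p_B$, so it is symmetric. Hence $p_B(du)K_B(u,du')$ is symmetric too. Its second marginal is $p_BK_B$, and its first marginal is at most $p_B$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:main}

Both lower bounds use the \emph{repeated sample}: draw $\lceil n/\kappa\rceil$ independent examples, repeat each $\kappa$ times, and keep the first $n$ entries. Here $\kappa$ is an integer. Revealing one site affects only its own block, so Assumption~\ref{asm:influence} holds.

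\subsection{Minimax Lower Bound}

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Let $\cH$ have VC dimension $d\ge2$. Let $\kappa\in[n]$, $L\in[0,1/4]$, $\delta\in(0,1/16]$ and $\Delta=\min\{1,\kappa(d+\log(1/\delta))/n\}$. For every learner $\hat H$, including those that output randomized classifiers, there is a field satisfying Assumption~\ref{asm:influence} with $L^\star\le L$ such that
\[
 \Pr\Bigl[R(\hat H)-L^\star\ge c\bigl(\sqrt{L\Delta}+\Delta\bigr)\Bigr]>\delta .
\]
\end{theorem}

\noindent\textit{Proof sketch (full proof in Appendix~\ref{app:lower}).} A learner for the repeated sample is a learner for $\lceil n/\kappa\rceil$ independent examples. The classical two-point and hypercube arguments \cite{ehkv,dl} then apply.

\subsection{Suboptimality of Full-Size Bags}

A base learner is \emph{consistent} if it makes no error on its own bag. The next theorem shows that the bag size has to track the strength of the dependence. Its second construction adapts the coupon-collector example for consistent learners (see \cite{auer}).

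\begin{theorem}[The bag size matters]
\label{thm:bags}
Let $\kappa$ divide $n$, let $N=n/\kappa\ge34d$, and let $k\ge d\ge1$. There are a class of VC dimension $d$, a field satisfying Assumption~\ref{asm:influence} with $L^\star=0$, and a consistent base learner such that, for every ensemble size $m$, the majority vote satisfies
\[
 \E R(H)\ge c\max\Bigl\{\frac dk,\ \frac dN\min\Bigl\{e^{k/N},\ \log\frac Nd\Bigr\}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We give one repeated sample for each term. Both arguments use a consequence of Markov's inequality: if each of $m$ events has probability at least $7/8$, then more than half of them occur with probability at least $3/4$.

\textit{Small bags.} Take $d$ points of mass $1/(8k)$ with label $+1$. Put the remaining mass on a point that every hypothesis correctly labels $-1$. The class contains all labelings of the $d$ points, and the base learner predicts $+1$ only on those it has seen. A bag contains a given one of these points with probability at most $1/8$. Hence $\E R(H)\ge3d/(32k)$.

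\textit{Large bags.} Put $M=\min\{e^{k/N}/16,\ \frac13\log(N/(17d))\}$ and $r=\lceil16e^{2M}\rceil$. Take $d$ ordered groups of $r$ points, each point of mass $M/N$. Their total mass is at most $17de^{3M}/N\le1$; put the rest on one further point. All labels are $-1$. A hypothesis may predict $+1$ on at most one point of each group, and nowhere else, so the VC dimension is $d$. In each group, the base learner predicts $+1$ on the first point absent from its bag, if there is one.

Fix a group. The number of its points absent from the data has mean $r(1-M/N)^N\ge re^{-2M}\ge16$. The absence indicators are pairwise negatively correlated. By Chebyshev's inequality, some point is absent with probability at least $15/16$.

On average a bag misses $N(1-1/N)^k\le Ne^{-k/N}$ of the $N$ independent examples. Given the bag and its indices, the missed examples are still distributed according to $\pi$. So the first point absent from the bag occurs in the data with probability at most $Me^{-k/N}\le1/16$. It follows that each base classifier, with probability at least $7/8$, errs on the first point absent from the data. That point is the same for all bags. Summing over groups gives $\E R(H)\ge3dM/(4N)$.
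\end{proof}

\begin{corollary}[No fixed bag size is always optimal]
Fix $d$ and let $n$ run through the perfect squares. For any rule $k=k(n)\ge d$, the worst-case expected risk of the bagged majority vote exceeds $\kappa d/n$ by a factor $\Omega(\log n)$ at $\kappa=1$ or at $\kappa=\sqrt n$.
\end{corollary}

\begin{proof}
If $k\le n^{3/4}$, use the first term with $\kappa=1$. Otherwise use the second with $\kappa=\sqrt n$.
\end{proof}

\subsection{Optimal Upper Bound via Small-Bag Voting}

We begin with a deterministic property of bagging. Fix $s\in\{2k,\dots,3k\}$, put $S=[s]$, and fix the values of $U_1,\dots,U_s$. Choose a uniform $k$-subset $B\subset S$ and run the base learner on the corresponding examples in uniformly random order. Call the output $h_B$. Averaging only over these choices and the learner's own randomness, define
\begin{equation}
\label{eq:g}
\begin{gathered}
 g=\E\,\ell_{h_B},\qquad g^{+v}=\E[\ell_{h_B}\mid v\in B],\qquad g^{v}=\E[\ell_{h_B}\mid v\notin B],\\
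 a_v=\sup_u|g^{+v}(u)-g^v(u)| .
\end{gathered}
\end{equation}
The function $g^v$ does not depend on $U_v$. Since $g$ is a convex combination of $g^{+v}$ and $g^v$, it is within $a_v$ of each.

\begin{lemma}[Few draws are influential]
\label{lem:stability}
Under Assumption~\ref{asm:class}, $\#\{v\in S:a_v>x\}\le81D/x^2$ for every $x>0$.
\end{lemma}

The supremum in $a_v$ is essential. Under dependence each draw disturbs the test distribution in its own region, so the relevant test point varies with $v$.

The next lemma converts stability into generalization. It contains all the probability theory of dependent data that we need. Write $P_S=\frac1s\sum_{v\in S}\delta_{U_v}$.

\begin{lemma}[Stability implies generalization under dependence]
\label{lem:transfer}
Let Assumption~\ref{asm:influence} hold and let $1\le k\le n/(3072\kappa)$. Let $\cE$ be an event determined by $Z$ with $\Pr[\cE]\ge\delta>0$, and write $\E_\cE$ for expectation given $\cE$. There is $s\in\{2k,\dots,3k\}$ for which the following holds with $S=[s]$.

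Let $f,w$ be random functions on $\cU$ determined by $U_S$. For $v\in S$, let $f^v,w^v$ be random functions determined by $U_{S\setminus v}$, and let $\alpha_v\ge0$ be a random variable. Let $\gamma\in(0,1]$. Suppose that $0\le f\le w\le1$ and $0\le f^v\le w^v\le1$, and that pointwise on $\cU$
\begin{equation}
\label{eq:stable}
 |f-f^v|\le\gamma(w+\alpha_v),\qquad w\le4(w^v+\alpha_v),\qquad w^v\le4(w+\alpha_v).
\end{equation}
Then, with $C_1=5000$ and $\omega=\max_v\E_\cE\alpha_v+\log(1/\delta)/(k\gamma^2)$,
\[
 \bigl|\E_\cE[P_Sf-\pi f]\bigr|\le C_1\gamma\bigl(\min\{\E_\cE P_Sw,\ \E_\cE\pi w\}+\omega\bigr).
\]
\end{lemma}

\noindent\textit{Proof sketch (full proof in Appendix~\ref{app:transfer}).} Stability lets us replace a draw $U_v$ by its conditional law $p_{S\setminus v}$. The difference $p_{S\setminus v}-\pi$ is a sum of updates, each caused by one other draw. We replace that draw by its conditional law as well, and repeat. Each round gains a factor $s\eps$. The identity $p_BT_B=0$ removes the leading term in every round, and the inequality $p_BK_B\le p_B$ keeps the errors proportional to the mass of $w$.

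\medskip
We pass from conditional expectations to tails by an elementary observation. For a bounded function $W$ of $Z$,
\begin{equation}
\label{eq:tail}
 \E_\cE W\le b\ \text{ for all $\cE\in\sigma(Z)$ with }\Pr[\cE]\ge\delta\quad\Longrightarrow\quad\Pr[W>b]<\delta .
\end{equation}
Otherwise the event $\cE=\{W>b\}$ would give a contradiction.

Let $V(u)=\E[\ell_{h_1}(u)\mid Z]$ be the mean loss of a base classifier at $u$. For the zero-one loss, this is the share of bags that vote wrongly. Let $\hat L_k$ be the expectation, given $Z$, of the average loss of $h_1$ on its own bag. For $\tau\in(0,1]$ define
\[
 \varphi_\tau(x)=\begin{cases}x^3/(3\tau^2),&0\le x\le\tau,\\ x-2\tau/3,&x\ge\tau.\end{cases}
\]
This function is convex, its derivative is $\min\{1,x/\tau\}^2$, and $\varphi_\tau(x)\ge(x-\tau)_+$.

\begin{theorem}[Generalization of bagging under dependence]
\label{thm:main}
Let Assumptions~\ref{asm:influence} and~\ref{asm:class} hold, and let $1\le k\le n/(3072\kappa)$. For every base learner, every $\tau\in(0,1]$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
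\[
 \pi\varphi_\tau(V)\le\hat L_k+C\,\frac{D+\log(1/\delta)}{\tau k}.
\]
Moreover $\E\,\pi\varphi_\tau(V)\le\E\hat L_k+CD/(\tau k)$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1]$ and an event $\cE\in\sigma(Z)$ with $\Pr[\cE]\ge\delta$. Take $s$ from Lemma~\ref{lem:transfer}. With the notation \eqref{eq:g}, set
\[
 f=\varphi_\tau(g),\qquad w=\min\{1,g/\tau\}^3,\qquad y_v=a_v/\tau,\qquad \beta_v=\min\{y_v,y_v^3\},
\]
and define $f^v,w^v$ from $g^v$ in the same way. Then $0\le f\le w\le1$ and $0\le f^v\le w^v\le1$.

\textit{Step 1: total instability.} By Lemma~\ref{lem:stability}, at most $81D/(\tau y)^2$ indices have $y_v>y$. Integrating against the derivative of $\min\{y,y^3\}$ gives
\[
 \sum_v\beta_v\le\frac{81D}{\tau^2}\Bigl(\int_0^13\,dy+\int_1^\infty\frac{dy}{y^2}\Bigr)=\frac{324D}{\tau^2}.
\]
The draws remain exchangeable given $\cE$, and $s\ge2k$. Hence for every $v$
\begin{equation}
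\label{eq:beta}
 \E_\cE\beta_v\le162D/(\tau^2k).
\end{equation}

\textit{Step 2: from test loss to sample loss.} Put $\eta=1/(12C_1)$, $\gamma=4\eta\tau$ and $\alpha_v=\beta_v/\eta^3$. The last two inequalities in \eqref{eq:stable} follow from $(a+b)^3\le4(a^3+b^3)$ and $\min\{1,y_v\}^3\le\beta_v$. For the first, fix a point and write $x=\min\{1,g/\tau\}$. The formula for $\varphi_\tau'$ gives
\[
 |f-f^v|\le\tau y_v\min\{1,x+y_v\}^2 .
\]
If $y_v\le\eta x$, this is at most $4\eta\tau x^3=\gamma w$. Otherwise $x+y_v\le2y_v/\eta$, and it is at most $4\tau\beta_v/\eta^2=\gamma\alpha_v$. Since $C_1\gamma=\tau/3$, Lemma~\ref{lem:transfer} and \eqref{eq:beta} yield
\begin{equation}
\label{eq:step2}
 \E_\cE\,\pi f\le\E_\cE P_S\Bigl(f+\frac\tau3w\Bigr)+C\,\frac{D+\log(1/\delta)}{\tau k}.
\end{equation}

\textit{Step 3: from sample loss to in-bag loss.} The function $\psi=f+\tau w/3$ equals $2g^3/(3\tau^2)$ where $g\le\tau$, and $g-\tau/3$ elsewhere. In particular $\psi\le g-\min\{g,\tau\}/3$. We claim that pointwise
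\begin{equation}
\label{eq:inbag}
 \psi\le g^{+v}+18\tau\beta_v .
\end{equation}
If $a_v\le\min\{g,\tau\}/3$, then $\psi\le g-a_v\le g^{+v}$. If $a_v>\tau/3$, then $\psi\le g^{+v}+a_v$ and $a_v\le9\tau\beta_v$. In the remaining case $g<3a_v\le\tau$, so $\psi\le18\tau y_v^3=18\tau\beta_v$. This proves \eqref{eq:inbag}.

Each $v$ lies in the random subset $B$ with probability $k/s$, so
\[
 \frac1s\sum_{v\in S}g^{+v}(U_v)=\E\Bigl[\frac1k\sum_{v\in B}\ell_{h_B}(U_v)\Bigm|U_S\Bigr].
\]
Given $Z$, the draws indexed by $B$ form a uniform bag. The conditional expectation of this quantity given $Z$ is therefore $\hat L_k$. Evaluate \eqref{eq:inbag} at $U_v$, average over $v$, and use \eqref{eq:beta}. We obtain $\E_\cE P_S\psi\le\E_\cE\hat L_k+CD/(\tau k)$.

\textit{Step 4: conclusion.} For the same reason, $\E[g(u)\mid Z]=V(u)$ for every fixed $u$. Jensen's inequality gives $\pi\varphi_\tau(V)\le\E[\pi f\mid Z]$. Together with \eqref{eq:step2} and Step~3, this shows
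\[
 \E_\cE\bigl[\pi\varphi_\tau(V)-\hat L_k\bigr]\le C\,\frac{D+\log(1/\delta)}{\tau k}.
\]
The first claim follows from \eqref{eq:tail}. The second is the case $\delta=1$.
\end{proof}

\begin{algorithm}[tb]
\caption{Small-Bag Voting}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\{(X_i,Y_i)\}_{i=1}^n$, influence bound $\kappa\le n/3072$, base learner, ensemble size $m$.
\STATE Set $k=\lfloor n/(3072\kappa)\rfloor$ and draw $m$ uniform bags of size $k$.
\STATE Train $h_1,\dots,h_m$ on the bags and set $\rho=\frac1m\sum_jh_j$.
\STATE \textit{Majority vote:} $H=\sign(\rho)$.
\STATE \textit{Threshold vote} (uses $d$ and $\delta$): let $\hat L$ be the least error rate of any $h\in\cH$ on the full data. Set $t=\min\bigl\{1/4,\sqrt{(d+\log(1/\delta))/(k\hat L)}\bigr\}$, with $t=1/4$ if $\hat L=0$. Let $\tilde H=\sign(\rho-\theta)$, where $\theta$ is uniform on $[-1+2t,\,1-2t]$.
\end{algorithmic}
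\end{algorithm}

\begin{theorem}[Small-bag voting attains the minimax rate]
\label{thm:rates}
Let Assumption~\ref{asm:influence} hold, let $n\ge3072\kappa$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{asm:class} hold and let $m\ge\max\{5,\log_2(2/\delta)\}$. For every base learner, with probability at least $1-\delta$,
\[
 R(H)\le C\Bigl(\hat L_k+\frac{\kappa(D+\log(1/\delta))}{n}\Bigr).
\]
For every $m\ge5$ we also have $\E R(H)\le C(\E\hat L_k+\kappa D/n)$.
\item[(b)] Let $\cH$ have VC dimension $d\ge1$, let the base learner be any minimizer of the zero-one error on its bag, and let $m\ge Ck\log(3k)$. With probability at least $1-\delta$ over the data and the bags,
\[
 R(\tilde H)\le L^\star+C\sqrt{\frac{L^\star\kappa(d+\log(1/\delta))}{n}}+C\,\frac{\kappa(d+\log(1/\delta))}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $1/k\le C\kappa/n$.

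(a) Given $Z$, the base classifiers err at $u$ independently, each with probability at most $V(u)$. If $V(u)\le1/16$, then since $\lceil m/2\rceil\ge3$ the vote errs with probability at most
\[
 2^mV(u)^{\lceil m/2\rceil}\le4096\cdot2^{-m}V(u)^3 .
\]
Also $\pi\{V>1/16\}\le4096\,\pi V^3$. So $\E[R(H)\mid Z]\le8192\,\pi V^3$. Markov's inequality, applied to the error on $\{V\le1/16\}$, gives $R(H)\le8192\,\pi V^3$ with probability at least $1-2^{-m}$. Since $\varphi_1(V)=V^3/3$, both claims follow from Theorem~\ref{thm:main} with $\tau=1$.

(b) Use the zero-one loss, so that $D=Cd$. Put $\Delta_k=(d+\log(1/\delta))/k$. We may assume $\Delta_k\le1$.

\textit{Step 1: the training error.} Fix $h$ with $R(h)\le L^\star+1/k$, and let $\hat R(h)$ be its error rate on the data. Apply Lemma~\ref{lem:transfer} with $f=w=f^v=w^v=\ell_h$ and $\alpha_v=0$. Since $\E[P_S\ell_h\mid Z]=\hat R(h)$, \eqref{eq:tail} shows that for each fixed $\gamma\in(0,1]$, with probability at least $1-\delta/3$,
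\[
 \hat R(h)\le R(h)+C_1\gamma R(h)+C_1\log(3/\delta)/(k\gamma).
\]
Take $\gamma=\sqrt{\Delta_k/(L^\star+\Delta_k)}$. For a universal constant $C_2\ge16$ we get
\begin{equation}
\label{eq:Lhat}
 \hat L\le L^\star+C\bigl(\sqrt{L^\star\Delta_k}+\Delta_k\bigr)\le C_2(L^\star+\Delta_k).
\end{equation}
On its own bag the base learner does at least as well as a minimizer of $\hat R$. Hence $\hat L_k\le\hat L$.

\textit{Step 2: the finite ensemble.} Define the deterministic number $\tau=\frac12\sqrt{\Delta_k/(C_2(L^\star+\Delta_k))}$. On the event \eqref{eq:Lhat} we have $t\ge2\tau$. Let $V_m(u)$ be the fraction of $h_1,\dots,h_m$ that err at $u$. Since $\tau^2\ge(1+\log(1/\delta))/(8C_2k)$, Hoeffding's inequality gives
\[
 \Pr[V_m(u)>V(u)+\tau\mid Z]\le e^{-2m\tau^2}\le\delta/(3k)
\]
once $m\ge4C_2k\log(3k)$. By Markov's inequality, $\pi\{V_m>V+\tau\}\le1/k$ with probability at least $1-\delta/3$.

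\textit{Step 3: the risk.} At an example $u=(x,y)$ we have $y\rho(x)=1-2V_m(u)$. The probability over $\theta$ that $\tilde H$ errs there is thus at most $(V_m(u)-t)_+/(1-2t)$. Where $V_m\le V+\tau$, this is at most $(1+4t)\varphi_\tau(V)$. Apply Theorem~\ref{thm:main} with confidence $1-\delta/3$. With total probability at least $1-\delta$,
\[
 R(\tilde H)\le\frac1k+(1+4t)\Bigl(\hat L+\frac{C\Delta_k}\tau\Bigr)\le\hat L+4\sqrt{\hat L\Delta_k}+C\sqrt{\Delta_k(L^\star+\Delta_k)} .
\]
Substituting \eqref{eq:Lhat} completes the proof.
\end{proof}

\paragraph{Sample complexity.} In the realizable case, any consistent base learner has $\hat L_k=0$. Theorems~\ref{thm:lower} and~\ref{thm:rates}(a) then show that, for $d\ge2$ and small $\epsilon,\delta$, the number of observations needed for risk $\epsilon$ is $\Theta(\kappa(d+\log(1/\delta))/\epsilon)$, and that a plain majority vote achieves it. Five bags suffice for the optimal expected risk. Part (b) matches Theorem~\ref{thm:lower} at every noise level that it covers.

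\paragraph{Margin classifiers.} Suppose each base learner separates its bag with margin $\Gamma$. Its ramp loss on the bag is then zero. Part (a) gives risk $O(\kappa(\Gamma^{-2}+\log(1/\delta))/n)$ for bagged linear or kernel classifiers. It gives $O(\kappa(d\,\Gamma^{-2}+\log(1/\delta))/n)$ for bagged boosting over a weak class of VC dimension $d$.

\section{Discussion and Limitations}
\label{sec:discussion}

For classification, $n$ observations of total influence $\kappa$ have the same minimax risk as $n/\kappa$ independent ones, up to a universal constant. Uniform resampling reaches this risk. The dependence enters the algorithm only through the bag size, and no graph has to be known, estimated or partitioned.

\paragraph{Limitations.} Algorithm~\ref{alg} needs an upper bound on $\kappa$, and its guarantee scales with the bound supplied. Theorem~\ref{thm:bags} rules out a universal bag size, but we do not know whether a different learner can adapt to $\kappa$ at constant cost. The risk in Theorem~\ref{thm:rates}(b) is averaged over the threshold $\theta$; for the plain majority vote we prove only a constant multiple of the training loss in the leading term. Assumption~\ref{asm:influence} is a worst-case condition. It does not cover every geometrically ergodic chain, so our results do not contain the setting of \cite{shihab}. It also bounds the influence \emph{of} each site, whereas the Dobrushin condition in \cite{dagan} bounds the influence \emph{on} each site. Both hold for the high-temperature fields considered there. The constants are not optimized, and we report no experiments.

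\appendix

\section{Formal Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
By the repeated sample, it suffices to consider $N=\lceil n/\kappa\rceil\le2n/\kappa$ independent examples.

\textbf{Step 1: the family.} Let $x_0,\dots,x_{d-1}$ be shattered by $\cH$. Take $j\in\{1,d-1\}$ and $\xi\in(0,1/4]$, and put $a=\max\{L,\xi\}$ and $b=\sqrt{\xi/a}$. For $\sigma\in\{-1,1\}^j$, let $\pi_\sigma$ give mass $1-a$ to $(x_0,+1)$ and mass $a/j$ to each of $x_1,\dots,x_j$. The label at $x_i$ is $\sigma_i$ with probability $(1+b)/2$. The class contains a Bayes rule, and $L^\star=a(1-b)/2\le L$.

Let $W\in[0,1]$ be the average over $i\in[j]$ of the probability that the output classifier predicts $-\sigma_i$ at $x_i$. The excess risk is at least $abW$, and $ab=\max\{\sqrt{L\xi},\xi\}$.

\textbf{Step 2: overlap.} Suppose $\sigma,\sigma'$ differ in one coordinate. The Hellinger affinity of $\pi_\sigma$ and $\pi_{\sigma'}$ is
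\[
 1-(a/j)\bigl(1-\sqrt{1-b^2}\bigr)\ge1-\xi/j\ge e^{-2\xi/j}.
\]
By Le Cam's inequality, $1-d_{\mathrm{TV}}(\pi_\sigma^{\otimes N},\pi_{\sigma'}^{\otimes N})\ge\frac12e^{-4N\xi/j}$. Call the left side the overlap.

\textbf{Step 3: two choices.} First take $j=1$ and $\xi=\min\{1/4,\log(1/(8\delta))/(4N)\}$. The overlap is at least $4\delta$. For any classifier, the values of $W$ for the two signs add up to $1$. So for one sign, $W\ge1/2$ with probability at least $2\delta$.

Next take $j=d-1$ and $\xi=\min\{1/4,j/(8N)\}$. The overlap is at least $0.3$. Averaging over $\sigma$, one coordinate at a time, gives $\E W\ge0.15$ for some $\sigma$. For that $\sigma$, $W\ge0.05$ with probability at least $0.1>\delta$.

Since $d\ge2$ and $\delta\le1/16$, the larger of the two values of $\xi$ is at least $c\Delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stability}}
\label{app:stability}

\begin{proof}
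Let $J=\{v:a_v>x\}$. For $v\in J$, choose a point $u_v$ and a sign $e_v$ with $e_v(g^{+v}-g^v)(u_v)>x$. Put $\vartheta=k/s\in[1/3,1/2]$. Conditioning on whether $v\in B$ gives
\[
 \E\bigl[(\one_{v\in B}-\vartheta)\,\ell_{h_B}(u_v)\bigr]=\vartheta(1-\vartheta)\,(g^{+v}-g^v)(u_v),
\]
and $\vartheta(1-\vartheta)\ge2/9$. Let $B'$ be an independent copy of $B$. Summing over $J$ and using Jensen's inequality,
\[
 \frac29\,x|J|\le\E\sup_{h\in\cH}\sum_{v\in J}e_v(\one_{v\in B}-\vartheta)\ell_h(u_v)
 \le\E\sup_{h\in\cH}\sum_{v\in J}e_v(\one_{v\in B}-\one_{v\in B'})\ell_h(u_v).
\]

Match $B\setminus B'$ to $B'\setminus B$ uniformly at random. Condition on $B\cap B'$ and on the resulting unordered pairs. Which member of a pair lies in $B$ is then uniform, independently across pairs. Split the last sum according to whether $v$ is the smaller or the larger index of its pair. Each part is a sum of at most $|J|$ terms with independent uniform signs. By Assumption~\ref{asm:class}, the right side is at most $2\sqrt{D|J|}$. Hence $|J|\le81D/x^2$.
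\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

We use two consequences of the variational inequality $qF\le\KL(q\|p)+\log p(e^F)$ for probability measures $p,q$. If $0\le F\le1$, then
\begin{equation}
\label{eq:ent1}
 qF\le2pF+2\KL(q\|p),\qquad pF\le2qF+2\KL(q\|p).
\end{equation}
These follow by applying it to $F$ and $-F$, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. If $|F|\le1$ and $0<\gamma\le1$, then
\begin{equation}
\label{eq:ent2}
 |qF-pF|\le\gamma\,p(F^2)+\KL(q\|p)/\gamma .
\end{equation}
This follows by applying it to $\pm\gamma F$, since $e^x\le1+x+x^2$ on $[-1,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Throughout, $p_B$, $T_B$ and $K_B$ are the objects of Section~\ref{sec:bootstrap}, defined under the unconditioned law. The identities of Lemma~\ref{lem:kernels} hold almost surely, so they also hold given $\cE$. We do not assume that the conditioned field has bounded influence. For a random signed measure $\mu$ and a random function $F$, write $\ip{\mu}{F}=\E_\cE[\mu F]$.

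\textbf{Step 1: choice of $s$.} Let $q_B$ be the law of a further draw given $U_B$ and $\cE$. The law of $U_1,\dots,U_{3k}$ given $\cE$ has density at most $1/\delta$ with respect to their unconditioned law. By the chain rule,
\[
 \sum_{t=1}^{3k}\E_\cE\,\KL\bigl(q_{[t-1]}\,\|\,p_{[t-1]}\bigr)\le\log(1/\delta).
\]
Choose $s\in\{2k,\dots,3k\}$ whose term is at most $\log(1/\delta)/k$. The draws are exchangeable under both laws. So for every $v\in S$,
\begin{equation}
\label{eq:kl}
 \E_\cE\,\KL\bigl(q_{S\setminus v}\,\|\,p_{S\setminus v}\bigr)\le\frac{\log(1/\delta)}k .
\end{equation}
Also $s\eps\le6k\kappa/n\le1/512$.

\textbf{Step 2: replacing one draw by its conditional law.} Fix $v\in S$. Let $T$ be a signed kernel and $K$ a nonnegative kernel, both determined by $U_{S\setminus v}$. Suppose $|T(u,\cdot)|\le K(u,\cdot)$ and $K(u,\cU)\le1$ for all $u$. We claim that
\begin{align}
 \ip{\delta_{U_v}K}{w}&\le32\ip{p_{S\setminus v}K}{w}+36\omega,\label{eq:a}\\
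 \ip{p_{S\setminus v}K}{w}&\le32\ip{\delta_{U_v}K}{w}+36\omega,\label{eq:b}\\
 \bigl|\ip{(\delta_{U_v}-p_{S\setminus v})T}{f}\bigr|&\le43\gamma\bigl(\ip{p_{S\setminus v}K}{w}+\omega\bigr).\label{eq:c}
\end{align}

Abbreviate $p=p_{S\setminus v}$, $q=q_{S\setminus v}$, $\bar\alpha=\E_\cE\alpha_v$ and $\chi=\log(1/\delta)/k$. Thus $\bar\alpha+\chi/\gamma^2\le\omega$. The function $Kw^v$ takes values in $[0,1]$ and is determined by $U_{S\setminus v}$, so $\ip{\delta_{U_v}K}{w^v}=\ip{qK}{w^v}$. By \eqref{eq:stable}, \eqref{eq:ent1} and \eqref{eq:kl},
\[
 \ip{\delta_{U_v}K}{w}\le4\ip{qK}{w^v}+4\bar\alpha\le8\ip{pK}{w^v}+8\chi+4\bar\alpha\le32\ip{pK}{w}+8\chi+36\bar\alpha .
\]
This gives \eqref{eq:a}. The same computation with the other half of \eqref{eq:ent1} gives \eqref{eq:b}.

For \eqref{eq:c}, put $x=\ip{pK}{w}$. Since $Tf^v$ is determined by $U_{S\setminus v}$,
\[
 \ip{(\delta_{U_v}-p)T}{f}=\ip{\delta_{U_v}T}{f-f^v}+\ip{(q-p)T}{f^v}+\ip{pT}{f^v-f}.
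\]
By \eqref{eq:stable} and \eqref{eq:a}, the first term is at most $\gamma(32x+37\omega)$ in absolute value. The third is at most $\gamma(x+\omega)$. For the second, note that $(Tf^v)^2\le|Tf^v|\le Kw^v$. By \eqref{eq:ent2} it is at most $\gamma\ip{pK}{w^v}+\chi/\gamma\le\gamma(4x+5\omega)$ in absolute value. Adding the three bounds proves \eqref{eq:c}.

\textbf{Step 3: unsigned chains of updates.} Let $B'\subseteq B\subseteq S$. Adding the elements of $B\setminus B'$ in increasing order, Lemma~\ref{lem:kernels} gives
\begin{equation}
\label{eq:tel}
 p_B-p_{B'}=\eps\sum_{v\in B\setminus B'}\delta_{U_v}T_{B(v)},\qquad B(v)=B'\cup\{t\in B:t<v\}.
\end{equation}
Here $B'\subseteq B(v)\subseteq S\setminus v$. For $j\ge0$ define
\[
 \lambda_j=\max\ \ip{p_{B_0}K_{B_1}\cdots K_{B_j}}{w}\in[0,1],
\]
where the maximum is over deterministic chains $S\supseteq B_0\supseteq B_1\supseteq\dots\supseteq B_j$.

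Let $j\ge1$ and fix such a chain. By \eqref{eq:tel}, $p_{B_0}\le p_{B_1}+\eps\sum_{v\in B_0\setminus B_1}\delta_{U_v}K_{B(v)}$. Multiply on the right by $K_{B_1}\cdots K_{B_j}$. Since $p_{B_1}K_{B_1}\le p_{B_1}$, the first term contributes at most $\lambda_{j-1}$. In the term indexed by $v$, the kernel $K_{B(v)}K_{B_1}\cdots K_{B_j}$ is determined by $U_{S\setminus v}$, because the sets are nested. So \eqref{eq:a} applies, and it produces the chain $S\setminus v\supseteq B(v)\supseteq B_1\supseteq\dots\supseteq B_j$. Therefore
\begin{equation}
\label{eq:rec}
 \lambda_j\le\lambda_{j-1}+s\eps\,(32\lambda_{j+1}+36\omega)\qquad(j\ge1).
\end{equation}

In the same way, \eqref{eq:tel} with $B'=\emptyset$ shows that $|\ip{p_B-\pi}{w}|\le s\eps(32\lambda_1+36\omega)$ for every $B\subseteq S$. With $\lambda_{\min}=\min_{B\subseteq S}\ip{p_B}{w}$, it follows that
\begin{equation}
\label{eq:rec0}
 \lambda_0\le\lambda_{\min}+2s\eps\,(32\lambda_1+36\omega).
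\end{equation}

Let $\lambda=\sup_{j\ge0}2^{-j}\lambda_j$, which is finite. Since $s\eps\le1/512$, \eqref{eq:rec} gives $2^{-j}\lambda_j\le\lambda/2+\lambda/8+\omega$ for $j\ge1$, and \eqref{eq:rec0} gives $\lambda_0\le\lambda_{\min}+\lambda/4+\omega$. Hence $\lambda\le\lambda_{\min}+5\lambda/8+\omega$, and so
\begin{equation}
\label{eq:lambda}
 \lambda\le3(\lambda_{\min}+\omega).
\end{equation}

\textbf{Step 4: signed chains of updates.} Define $\mu_0=\max_{B\subseteq S}|\ip{p_B-\pi}{f}|$. For $j\ge1$, define
\[
 \mu_j=\max\ \bigl|\ip{p_{B_0}T_{B_1}\cdots T_{B_j}}{f}\bigr|
\]
over the same chains as before. All these numbers are at most $1$.

For $j\ge1$, the identity $p_{B_1}T_{B_1}=0$ lets us replace $p_{B_0}$ by $p_{B_0}-p_{B_1}$. Expand this difference by \eqref{eq:tel}; for $j=0$, expand $p_B-p_\emptyset$. To the term indexed by $v$, apply \eqref{eq:c} with
\[
 T=T_{B(v)}T_{B_1}\cdots T_{B_j},\qquad K=K_{B(v)}K_{B_1}\cdots K_{B_j}.
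\]
We obtain
\[
 \mu_j\le s\eps\bigl(\mu_{j+1}+43\gamma(\lambda_{j+1}+\omega)\bigr)\qquad(j\ge0).
\]
Iterate this inequality, using $\mu_j\le1$ and $\lambda_j\le2^j\lambda$. The result is
\[
 \mu_0\le43\gamma(\lambda+\omega)\sum_{j\ge1}(2s\eps)^j\le\gamma(\lambda+\omega).
\]

\textbf{Step 5: conclusion.} Apply \eqref{eq:c} with $T$ and $K$ equal to the identity kernel. Add the bound $|\ip{p_{S\setminus v}-\pi}{f}|\le\mu_0$ and average over $v$. By \eqref{eq:lambda},
\[
 \bigl|\ip{P_S-\pi}{f}\bigr|\le44\gamma(\lambda+\omega)\le44\gamma\,(3\lambda_{\min}+4\omega).
\]
Taking $B=\emptyset$ shows that $\lambda_{\min}\le\ip{\pi}{w}$. Averaging \eqref{eq:b} over $v$, with $K$ the identity, shows that $\lambda_{\min}\le32\ip{P_S}{w}+36\omega$. Since $44\cdot112\le5000$, the lemma follows.
\end{proof}

\end{document}
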